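# The limits of affine equivariant estimation of location and scatter under cellwise and casewise contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures designed to withstand both cellwise and casewise outliers give up affine equivariance. We ask how much contamination makes this sacrifice necessary. When the outlying values are unrestricted, some affine equivariant estimator avoids breakdown if and only if a clean row is more probable than an outlier in any given column. Under the independent contamination model, location and scatter behave differently. For scatter, affine equivariance costs nothing in breakdown point. For location in high dimension, even a vanishing rate of cellwise outliers lowers the best casewise breakdown point from $1/2$ to $(e-1)/(2e-1)\approx0.387$.

## 1 Introduction

A data table may contain both outlying rows and isolated outlying cells. Agostinelli, Leung, Yohai and Zamar (2015) called for estimators of location and scatter that handle the two kinds together. They regarded affine equivariance as an obstacle, and their two-step estimator, 2SGS, is equivariant only under coordinatewise changes of location and scale. We ask where the obstacle actually lies: *for which amounts of cellwise and casewise contamination does a robust affine equivariant estimator exist?*

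### Contamination models

Let $p\ge2$ and let $H_0=N_p(\mu_0,\Sigma_0)$ be nonsingular. An observed row is
$$X=(I-B)X_0+B\widetilde X,\tag{1}$$
where $X_0\sim H_0$, $B=\operatorname{diag}(B_1,\dots,B_p)$, and the *pattern* $(B_1,\dots,B_p)$ has a law $\pi$ on $\{0,1\}^p$. Put
$$q=\Pr(B=0),\qquad \epsilon_*=\max_j\Pr(B_j=1).$$
We consider two families of laws of $X$:

- $\mathscr A(\pi)$, in which any dependence among $X_0$, $B$ and $\widetilde X$ is allowed.
- $\mathscr P(\pi)$, in which $(B,\widetilde X)$ is independent of $X_0$. The outlying values may depend on the pattern only.

Two further families combine the Tukey–Huber contamination model (THCM) with the independent contamination model (ICM). Let $0<\epsilon<1$ and $0\le\delta<1$. Their members are mixtures $(1-\delta)P+\delta G$, where $G$ is arbitrary and $P$ is the law of (1) with independent Bernoulli$(\epsilon)$ indicators:

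- $\mathscr V_{\epsilon,\delta}$, in which $B$ is independent of $(X_0,\widetilde X)$. The outlying values may depend on the clean values, as additive errors do.
- $\mathscr I_{\epsilon,\delta}$, in which $B$, $X_0$ and $\widetilde X$ are independent. This is the ICM of Alqallaf et al. (2009) with casewise outliers added.

A casewise outlier is a row with $B=I$. For the resulting pattern law $\pi_{\epsilon,\delta}$,
$$q=(1-\delta)(1-\epsilon)^p,\qquad \epsilon_*=\delta+(1-\delta)\epsilon.\tag{2}$$
The family $\mathscr I_{\epsilon,\delta}$ lies in both $\mathscr V_{\epsilon,\delta}$ and $\mathscr P(\pi_{\epsilon,\delta})$, and these lie in $\mathscr A(\pi_{\epsilon,\delta})$.

Write $gH$ for the image of $H$ under an invertible map $g(x)=Ax+b$. Functionals $T$ and $C$ are *affine equivariant* if $T(gH)=g(T(H))$ and $C(gH)=AC(H)A'$. We measure scatter error by the likelihood ratio test (LRT) distance
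$$D(C,\Sigma_0)=\operatorname{tr}(C\Sigma_0^{-1})-\log|C\Sigma_0^{-1}|-p.$$
We say that $T$, or $C$, *resists* a family if, for every $H_0$, it is defined on the family and $\|T\|$, or $D(C,\Sigma_0)$, is bounded there.

### Earlier work and new results

Alqallaf et al. (2009) bounded the ICM breakdown point of the traditional affine equivariant location estimators by $1-2^{-1/p}$. Their theorem assumes a property called consistency at infinity, so it does not cover every equivariant estimator. Agostinelli et al. (2015) stated the same bound for scatter. When the positions of the outlying cells are adversarial, equivariance limits the breakdown value to about $1/p$; see Raymaekers and Rousseeuw (2023) and Hubert, Raymaekers and Rousseeuw (2026, Propositions 1 and 2).

These results are upper bounds. We obtain the optimal limits over all affine equivariant estimators:

1. For every pattern law $\pi$, the family $\mathscr A(\pi)$ can be resisted exactly when $q>\epsilon_*$. The optimal adversarial breakdown value is $1/(p+1)$, up to rounding.
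2. Under $\mathscr I_{\epsilon,\delta}$, one affine equivariant scatter estimator tolerates as much contamination as any coordinatewise equivariant estimator can.
3. Under $\mathscr I_{\epsilon,\delta}$, this fails for location. We determine its best casewise breakdown point to within $\epsilon$, uniformly in $p$.

Section 2 defines the estimators and bounds their errors. Section 3 gives the optimal breakdown points, and Section 4 evaluates them. Section 5 concludes. The proofs are in Section 6.

## 2 Equivariant estimation under THCM and ICM

A *slab* is a set $\{x:|w'x-c|\le r\}$ with $w\ne0$ and $r\ge0$. Fix a coverage $\tau\in[1/2,1)$ and put $z=\Phi^{-1}((1+\tau)/2)$.

### 2.1 Step I: Measuring the projections

For $X\sim H$, let $m(w)$ be the midpoint of the set of medians of $w'X$, and let
$$r(w)=\min\{r\ge0:\Pr(|w'X-m(w)|\le r)\ge\tau\}.$$

### 2.2 Step II: Fitting scatter and location

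Define
$$C_\tau(H)=\arg\max\{|V|:\ V\succ0,\ z^2\,w'Vw\le r(w)^2\text{ for all }w\}.\tag{3}$$
The constraints cut out a compact convex set of positive semidefinite matrices, and $\log|V|$ is strictly concave. Hence (3) has a unique solution whenever it is feasible.

The solution describes the ellipsoid of John (1948) inscribed in the slabs $|w'x|\le r(w)$. It is related to the projection estimators of Maronna, Stahel and Yohai (1992), which compare $w'Vw$ with projected scales from both sides. We compare from one side only, because propagation of outliers can make most of the $r(w)$ arbitrarily large.

For location, consider the nested compact convex sets
$$R_\kappa=\{x:|w'x-m(w)|\le\kappa\,r(w)\text{ for all }w\},\qquad\kappa\ge0.$$
If any is nonempty, there is a smallest nonempty one. Let $T_\tau(H)$ be its centroid within its affine hull. This is the projection median (Tyler, 1994; Zuo, 2003) with adjustable coverage. Both $T_\tau$ and $C_\tau$ are affine equivariant.

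Let $H_n$ denote the empirical distribution of a random sample of size $n$.

**Proposition 2.1.** *For samples from $H_0$, $T_\tau(H_n)\to\mu_0$ and $C_\tau(H_n)\to\Sigma_0$ a.s.*

**Proof:** See the Appendix.

### 2.3 Error bounds

Put
$$L_p=\max_{1\le m\le p}m\epsilon(1-\epsilon)^{m-1}.$$
To each family we attach two constants. The first bounds the mass that contamination can place on a hyperplane.

| Family | $\ell$ | $k$ |
|---|---|---|
| $\mathscr A(\pi)$ | $1-q$ | $1$ |
| $\mathscr V_{\epsilon,\delta}$ | $\delta+(1-\delta)L_p$ | $2p+1$ |
| $\mathscr P(\pi)$ | $\epsilon_*$ | $1$ |

Let $\lambda_0$ be the smallest eigenvalue of the correlation matrix of $H_0$.

**Theorem 2.1.** *Let $H$ belong to one of these families. Suppose that, for some $\gamma>0$,*
$$\ell+3\gamma\le\tau\le1-\epsilon_*-3\gamma.\tag{4}$$
*Let $H'$ be a distribution with $|H'(S)-H(S)|\le\gamma$ for every slab $S$. There is a constant $c_\gamma$, depending only on $\gamma$, for which the following hold.*

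*(i) In all three cases, $D(C_\tau(H'),\Sigma_0)\le c_\gamma\,p\,(\lambda_0^{-1}+\log k)$.*

*(ii) In the first two cases, $|T_\tau(H')_j-\mu_{0j}|\le c_\gamma\,k\,\Sigma_{0,jj}^{1/2}$ for every $j$.*

*(iii) For a sample from $H$ with $n\ge c_\gamma(p+\log(1/\alpha))$, these bounds hold for $H'=H_n$ with probability at least $1-\alpha$.*

**Proof:** See the Appendix.

In each case $\ell\ge\epsilon_*$. Therefore, whenever
$$\ell+\epsilon_*<1,\tag{5}$$
the coverage $\tau=(1+\ell-\epsilon_*)/2$ lies in $[1/2,1)$ and satisfies (4) with $\gamma=(1-\ell-\epsilon_*)/6$. For $\mathscr P(\pi)$ this coverage is always $1/2$, so no tuning is needed.

## 3 Optimal breakdown points

We begin with an arbitrary pattern law.

**Theorem 3.1.** *Let $\pi$ be any distribution on $\{0,1\}^p$.*

*(i) An affine equivariant location functional that resists $\mathscr A(\pi)$ exists if and only if $q>\epsilon_*$. The same holds for scatter.*

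*(ii) An affine equivariant scatter functional that resists $\mathscr P(\pi)$ exists if and only if $\epsilon_*<1/2$.*

*(iii) If $\Pr(B=I)>0$ and $q<\epsilon_*$, no affine equivariant location functional resists $\mathscr P(\pi)$.*

**Proof:** See the Appendix.

**Remark 3.1.** Under THCM alone, $q>\epsilon_*$ is the familiar condition $\delta<1/2$. With independent indicators and no casewise outliers, the optimal breakdown point in (i) is the root of
$$(1-\epsilon)^p=\epsilon.$$
For $p=2,10,100$ the root is $0.382$, $0.165$, $0.033$, whereas $1-2^{-1/p}$ is $0.293$, $0.067$, $0.007$. The two quantities are asymptotic to $(\log p)/p$ and $(\log2)/p$, respectively.

There is a version for fixed data tables. The *cellwise breakdown value* is the least $m/n$ such that replacing at most $m$ cells per column can make the location unbounded, or an eigenvalue of the scatter arbitrarily large or small.

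**Proposition 3.1.** *At every $n\times p$ table, every affine equivariant location or scatter estimator has cellwise breakdown value at most $\lceil n/(p+1)\rceil/n$. If the rows are in general position, $T_\tau$ and $C_\tau$ with $\tau=p/(p+1)$ come within $1/n$ of this bound.*

**Proof:** See the Appendix.

We now turn to outlying values that are chosen without knowledge of the pattern.

**Theorem 3.2.**

*(i) An affine equivariant scatter functional that resists $\mathscr I_{\epsilon,\delta}$ exists if and only if*
$$\frac{\delta}{1-\delta}<1-2\epsilon.\tag{6}$$
*The functional $C_{1/2}$ works throughout this region.*

*(ii) Affine equivariant location and scatter functionals that resist $\mathscr V_{\epsilon,\delta}$ exist if*
$$\frac{\delta}{1-\delta}<1-\epsilon-L_p.\tag{7}$$

*(iii) No affine equivariant location functional resists $\mathscr I_{\epsilon,\delta}$, and no affine equivariant scatter functional resists $\mathscr V_{\epsilon,\delta}$, if*
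$$\frac{\delta}{1-\delta}>(1-\epsilon)(1-L_{p-1}).\tag{8}$$
*Breakdown then occurs at every $H_0$.*

**Proof:** See the Appendix.

**Remark 3.2.** The right sides of (7) and (8) differ by $L_p-(1-\epsilon)L_{p-1}$. This is at most $\epsilon$, because
$$m\epsilon(1-\epsilon)^{m-1}=(1-\epsilon)\,(m-1)\epsilon(1-\epsilon)^{m-2}+\epsilon(1-\epsilon)^{m-1}.$$
If $\epsilon\to0$ with $p\epsilon\ge1$, then $L_p\to1/e$. The best casewise breakdown point of affine equivariant location under $\mathscr I_{\epsilon,\delta}$ therefore tends to
$$\frac{e-1}{2e-1}=0.387\ldots,$$
while that of affine equivariant scatter tends to $1/2$.

**Remark 3.3.** The proof shows that (6) is necessary even for location and scatter functionals that are only coordinatewise equivariant. The coordinatewise median attains it. Thus (6) is the benchmark for the class that contains 2SGS.

**Remark 3.4.** Fix $\lambda_0$ and a pair $(\epsilon,\delta)$ satisfying (6). By Theorem 2.1, $C_{1/2}$ has LRT distance $O(p)$ under $\mathscr I_{\epsilon,\delta}$ with only $O(p)$ observations. For large $p$, such a sample typically has no clean row.

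The order $p$ is optimal among scale equivariant functionals. Take $H_0=N_p(0,I)$ and $\sigma=1/(1-\epsilon)$. The normal density satisfies $\phi(x/\sigma)/\sigma\ge(1-\epsilon)\phi(x)$, so the family contains both $H_0$ and $N_p(0,\sigma^2I)$. The functional takes values $V$ and $\sigma^2V$ at these laws. Minimizing over the eigenvalues of $V$ gives
$$D(V,I)+D(\sigma^2V,I)\ge2p\log\frac{\sigma+\sigma^{-1}}2.$$

## 4 Numerical illustration

Agostinelli et al. (2015) illustrate the propagation of outliers with three pairs $(\epsilon,p)$. In each, more than 60% of the rows contain an outlying cell, so the traditional estimators break down already at $\delta=0$. Table 1 evaluates our theorems at these pairs.

**Table 1.** Best casewise breakdown point of an affine equivariant functional. A range gives the bounds from (7) and (8). The last column is the limit as $\epsilon\to0$ with $p\epsilon=1$.

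| Problem | $(0.10,10)$ | $(0.05,20)$ | $(0.01,100)$ | Limit |
|---|---|---|---|---|
| Scatter under $\mathscr I$ or $\mathscr P$ | 0.444 | 0.474 | 0.495 | $1/2$ |
| Location under $\mathscr I$ or $\mathscr V$; scatter under $\mathscr V$ | 0.339–0.355 | 0.364–0.372 | 0.383–0.384 | $\frac{e-1}{2e-1}$ |
| Location under $\mathscr P$ or $\mathscr A$; scatter under $\mathscr A$ | 0.199 | 0.236 | 0.263 | $\frac1{e+1}$ |

The first row is also the benchmark of Remark 3.3. The difference between it and each later row is the cost of affine equivariance.

## 5 Conclusions

The cost of affine equivariance depends on the parameter and on what the outlying values may depend on. If they are independent of the clean values, scatter loses nothing. Location does lose, because large outlying cells can disguise a shear that moves the center far while hardly changing the covariance. If the outlying values are unrestricted, both parameters require that clean rows outnumber the outliers in every column.

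Some questions remain. The second row of Table 1 is sharp as $\epsilon\to0$, but we have not found its exact value for fixed $\epsilon$. Outside the first row, our choice of $\tau$ depends on the contamination level to be tolerated. Finally, the estimators involve all projections, and we offer no efficient algorithm for them.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 2.1

Put $\sigma(w)=(w'\Sigma_0w)^{1/2}$. Almost surely, $H_n\to H_0$ uniformly over halfspaces. Every standardized projection of $H_0$ has distribution function $\Phi$. Hence there are $\eta_n\to0$ such that, for all $w$,
$$|m(w)-w'\mu_0|\le\eta_n r(w),\qquad (1-\eta_n)z\sigma(w)\le r(w)\le(1+\eta_n)z\sigma(w).$$
Both $\mu_0$ and $T_\tau(H_n)$ lie in $R_{\eta_n}$, whose diameter tends to zero.

For large $n$, the matrix $(1-\eta_n)^2\Sigma_0$ is feasible in (3). Thus the eigenvalues of $\Sigma_0^{-1}C_\tau(H_n)$ are at most $(1+\eta_n)^2$, and their product is at least $(1-\eta_n)^{2p}$. They all tend to one. ∎

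### 6.2 Proof of Theorem 2.1

We need two lemmas. Call a slab *heavy* for a distribution if its mass is at least $\tau$.

**Lemma 6.1.** *Suppose that $H(|x_j|\le u)>\tau$ for every $j$.*

*(a) If every heavy slab has $r\ge\rho\|w\|$, where $\rho>0$, then $C_\tau(H)$ is defined. Its diagonal entries are at most $4u^2/z^2$, and its determinant is at least $(\rho/z)^{2p}$.*

*(b) If every heavy slab has $|c|\le Kr$, then $T_\tau(H)$ is defined and $\|T_\tau(H)\|_\infty\le(1+2K)u$.*

*Proof.* Since $\tau\ge1/2$, the coordinate vectors $e_j$ satisfy $|m(e_j)|\le u$ and $r(e_j)\le2u$. For every $w\neq0$, the slab with center $m(w)$ and radius $r(w)$ is heavy.

In (a), the matrix $(\rho/z)^2I$ is therefore feasible in (3), and the constraints at $w=e_j$ bound the diagonal. In (b), $0\in R_K$. Hence $T_\tau(H)\in R_K$, and we again take $w=e_j$. ∎

The next lemma is an interval version of an inequality of Fox, Kwan and Sauermann (2021, Lemma 3.4). Its proof uses the antichain method of Erdős (1945).

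**Lemma 6.2.** *Let $B_1,\dots,B_p$ be independent Bernoulli$(\epsilon)$ variables and let $a_1,\dots,a_p$ be real. If $r\geq 0$ and $|c|>(2p+1)r$, then*
$$\Pr\Big(\Big|\sum_ja_jB_j-c\Big|\le r\Big)\le L_p.$$

*Proof.* Changing all signs if necessary, assume $c>0$. Let $J=\{j:a_j>2r\}$ and $m=|J|$. Condition on the indicators outside $J$. They contribute at most $2pr<c-r$ to the sum.

Let $\mathcal F$ be the collection of sets $\{j\in J:B_j=1\}$ for which the event occurs. The empty set is not in $\mathcal F$. No member contains another, since adding an index raises the sum by more than $2r$. For such a collection, the inequality of Lubell (1966) states that $\sum_{F\in\mathcal F}\binom m{|F|}^{-1}\le1$.

Put $b(m,i)=\binom mi\epsilon^i(1-\epsilon)^{m-i}$. The conditional probability equals
$$\sum_{F\in\mathcal F}b(m,|F|)\binom m{|F|}^{-1}.$$
It remains to check that $b(m,i)\le L_p$ for $i\ge1$ and $m\le p$. For $i=1$ this is the definition. For $i\ge2$ it follows by induction on $m$ from $b(m,i)=(1-\epsilon)b(m-1,i)+\epsilon b(m-1,i-1)$. ∎

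*Proof of Theorem 2.1.* Coordinatewise affine maps preserve the form of all the families. We may therefore assume that $\mu_0=0$ and that $\Sigma_0$ is a correlation matrix.

Put $u=\Phi^{-1}(1-\gamma/2)$. By (4),
$$H'(|x_j|\le u)\ge1-\epsilon_*-2\gamma>\tau.$$
Let $S=\{|w'x-c|\le r\}$ be heavy for $H'$, with $\|w\|=1$. Then
$$H(S)\ge\ell+2\gamma.\tag{9}$$

*The families $\mathscr A$ and $\mathscr V$.* Put $S_k=\{|w'x-c|\le kr\}$. We claim that
$$H(S)\le\ell+H_0(S_k).\tag{10}$$
For $\mathscr A(\pi)$ this holds because $\Pr(X\ne X_0)\le1-q$. For the cellwise component $P$ of a law in $\mathscr V_{\epsilon,\delta}$, write
$$w'X=w'X_0+\sum_jB_jw_j(\widetilde X_j-X_{0j})$$
and condition on $(X_0,\widetilde X)$. When $X_0\notin S_k$, Lemma 6.2 bounds the conditional probability of $S$ by $L_p$. Thus $P(S)\le L_p+H_0(S_k)$, which gives (10).

By (9) and (10), $H_0(S_k)\ge2\gamma$. The bound on the normal density gives $H_0(S_k)\le kr/\sigma(w)$, so
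$$kr\ge2\gamma\sigma(w)\ge2\gamma\sqrt{\lambda_0}.$$
Also, $S_k$ meets $\{|w'x|\le u\sigma(w)\}$, because the complement of that set has $H_0$-mass $\gamma$. Hence
$$|c|\le kr+u\sigma(w)\le\Big(1+\frac u{2\gamma}\Big)kr.$$
Lemma 6.1(b) now proves (ii).

*The family $\mathscr P$.* Let $W=\sum_jw_j^2B_j$, so that $EW\le\epsilon_*$. Since $\epsilon_*+\gamma\le1$, Markov's inequality gives
$$\Pr(W>1-\gamma)\le\frac{\epsilon_*}{1-\gamma}\le\epsilon_*+\gamma.$$
Given $(B,\widetilde X)$, the projection $w'X$ is normal with variance at least $\lambda_0(1-W)$. Therefore
$$H(S)\le\epsilon_*+\gamma+\frac r{\sqrt{\gamma\lambda_0}},$$
and (9) yields $r\ge\gamma^{3/2}\sqrt{\lambda_0}$.

*The LRT distance.* In all three cases Lemma 6.1(a) applies with $\rho=\gamma^{3/2}\sqrt{\lambda_0}/k$. Since $|\Sigma_0|\le1$,
$$D(C_\tau(H'),\Sigma_0)\le p\Big(\frac{4u^2}{z^2\lambda_0}+2\log\frac z\rho\Big).$$
This proves (i), because $\Phi^{-1}(3/4)\le z\le u$ and $\lambda_0\le1$.

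*Samples.* Closed halfspaces have Vapnik–Chervonenkis dimension $p+1$. Consequently, with probability at least $1-\alpha$, the supremum of $|H_n-H|$ over them is at most a universal constant times $\sqrt{(p+\log(1/\alpha))/n}$ (Devroye and Lugosi, 2001, Chapters 2–4). The supremum over slabs is at most twice as large. This proves (iii). ∎

### 6.3 Proof of Theorem 3.1

The existence statements follow from Theorem 2.1 with $H'=H$. Indeed, (5) reads $q>\epsilon_*$ for $\mathscr A(\pi)$ and $\epsilon_*<1/2$ for $\mathscr P(\pi)$.

For the converses, fix $H_0$. Call an affine map $g(x)=Ax+b$ *hidden* in a family $\mathscr N$ if both $H$ and $gH$ belong to $\mathscr N$ for some $H$. Write $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The following devices are standard; compare Davies and Gather (2005) and He and Simpson (1993).

**Lemma 6.3.**

*(a) If there are hidden maps with $A$ bounded and $\|b\|\to\infty$, no affine equivariant location functional resists $\mathscr N$.*

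*(b) If there are hidden maps with $|\det A|\to\infty$, no affine equivariant scatter functional resists $\mathscr N$.*

*(c) Suppose that $\delta>0$ and that $\mathscr N$ contains $(1-\delta)P^\pm+\delta G$ for every $G$. If $d_{TV}(P^+,gP^-)\le\delta/(1-\delta)$, then $g$ is hidden.*

*Proof.* Parts (a) and (b) follow from
$$b=T(gH)-AT(H),\qquad |C(gH)|=(\det A)^2|C(H)|.$$
For (c), the measure $(1-\delta)\max(P^+,gP^-)$ has mass $(1-\delta)(1+d_{TV}(P^+,gP^-))\le1$. Add mass to obtain a probability $M$. Then $M\ge(1-\delta)P^+$ and $g^{-1}M\ge(1-\delta)P^-$, so both laws belong to $\mathscr N$. ∎

Relabel the variables so that $\Pr(B_1=1)=\epsilon_*$. When $B\ne0$, let $J$ be the first index with $B_J=1$.

*Part (i).* Suppose $q\le\epsilon_*$, which forces $\epsilon_*>0$. We move rows onto a hyperplane as in Raymaekers and Rousseeuw (2023), and split the remaining mass in two as in Davies and Gather (2005). The additional observation is that the splitting needs only one column.

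For $\lambda>0$ and real $a$, put
$$g(x)=(\lambda x_1+x_2+\dots+x_p+a,\ x_2,\dots,x_p)',\qquad f(x)=g(x)_1-x_1.\tag{11}$$
Both $g$ and $g^{-1}$ change only the first coordinate. For $j\ge2$, the point $x-f(x)e_j$ is a zero of $f$, and hence a fixed point of $g$.

Let $\beta=(q+\epsilon_*)/2\le\epsilon_*$. Take $B$ independent of $X_0$ and define $X^\pm$ as follows.

- If $B=0$, put $X^\pm=X_0$.
- If $J=1$, put $X^\pm=g^{\pm1}(X_0)$ with probability $\beta/\epsilon_*$, using an independent coin. Otherwise put $X^\pm=X_0$.
- If $J\ge2$, put $X^\pm=X_0-f(X_0)e_J$.

Only cells with $B_j=1$ are changed, so the two laws belong to $\mathscr A(\pi)$. They are
$$H^\pm=\beta H_0+\beta g^{\pm1}H_0+M,$$
where the common measure $M$ is carried by the fixed points of $g$. Thus $gH^-=H^+$, and $g$ is hidden. For location, take $\lambda=1$ and $a\to\infty$. For scatter, take $\lambda\to\infty$.

*Part (ii).* Suppose $\epsilon_*\ge1/2$, and take $H_0=N_p(0,I)$. Let
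$$g(x)=(\lambda x_1+a,x_2,\dots,x_p)',\qquad \theta=1/(2\epsilon_*).$$
Take $B$, $X_0$ and $\widetilde X$ independent, with $\widetilde X\sim(1-\theta)H_0+\theta g^{\pm1}H_0$. The law of (1) is
$$H^\pm=\tfrac12H_0+\tfrac12g^{\pm1}H_0.$$
Again $gH^-=H^+$, and Lemma 6.3(b) applies. This $g$ acts coordinatewise and $a$ is arbitrary, which also proves the necessity claimed in Remark 3.3.

*Part (iii).* Take $H_0=N_p(0,I)$ and choose $0<\delta<\min\{\Pr(B=I),\epsilon_*-q\}$. Write $\pi$ as a mixture of the pattern $B=I$, with weight $\delta$, and a law $\pi^\circ$. Under $\pi^\circ$, the probabilities of $B=0$ and of $B_1=1$ are
$$q^\circ=\frac q{1-\delta}<\epsilon^\circ=\frac{\epsilon_*-\delta}{1-\delta}.$$
Put $\beta=(q^\circ+\epsilon^\circ)/2$. For $t\ge a>0$, let
$$g(x)=x+a\Big(1-\frac{x_2+\dots+x_p}t\Big)e_1=A_tx+ae_1.$$

Draw $B\sim\pi^\circ$, and put $U^\pm=te_J$ if $J\ge2$. If $J=1$, put $U^\pm=\pm ae_1$ with probability $\beta/\epsilon^\circ$. In all other cases put $U^\pm=0$. The points $0$ and $\pm ae_1$ then have mass $\beta$ each. The map $g$ fixes $te_j$ for $j\ge2$, sends $-ae_1$ to $0$, and sends $0$ to $ae_1$. Hence $g(U^-)$ has the law of $U^+$.

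Let $\widetilde X=Y+U^\pm$, where $Y\sim H_0$ and the vectors $X_0$, $Y$ and $(B,U^\pm)$ are independent. The resulting law $P^\pm\in\mathscr P(\pi^\circ)$ is that of $X_0+U^\pm$. Since $g(X_0+U^-)=A_tX_0+g(U^-)$,
$$d_{TV}(P^+,gP^-)\le d_{TV}\big(N_p(0,I),N_p(0,A_tA_t')\big)\to0\qquad(t\to\infty).$$
The family $\mathscr P(\pi)$ contains $(1-\delta)P^\pm+\delta G$ for every $G$. By Lemma 6.3(c), for each $a$ the map $g$ is hidden once $t$ is large. The matrices $A_t$ are bounded because $t\ge a$, so Lemma 6.3(a) applies. ∎

### 6.4 Proof of Proposition 3.1

Divide the rows into groups $0,1,\dots,p$, each of size at most $\lceil n/(p+1)\rceil$. With $g$ and $f$ as in (11), form two tables by replacing each row $x$ as follows.

| | Group $0$ | Group $1$ | Group $j\ge2$ |
|---|---|---|---|
| $\mathbb X^-$ | $g^{-1}(x)$ | $x$ | $x-f(x)e_j$ |
| $\mathbb X^+$ | $x$ | $g(x)$ | $x-f(x)e_j$ |

In either table, each column is changed in one group only. Moreover, $g$ maps $\mathbb X^-$ to $\mathbb X^+$ row by row. The argument of Lemma 6.3(a)–(b) gives the upper bound.

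Now let $\tau=p/(p+1)$, and replace at most $m\le\lceil n/(p+1)\rceil-2$ cells per column. Then
$$n-m>\tau n>pm+p.$$
Let $u$ be the largest norm of an original row. The first inequality gives the standing hypothesis of Lemma 6.1. By the second, every heavy slab contains $p+1$ untouched rows.

By general position, these rows form one of finitely many nondegenerate simplices. Hence $r\ge\rho\|w\|$ for some $\rho>0$ that depends only on the original table. Also $|c|\le r+u\|w\|\le(1+u/\rho)r$. Lemma 6.1 excludes breakdown of both estimators. ∎

### 6.5 Proof of Theorem 3.2

*Part (i).* By (2), condition (6) is equivalent to $\epsilon_*<1/2$. Sufficiency follows from Theorem 2.1 and the inclusion $\mathscr I_{\epsilon,\delta}\subset\mathscr P(\pi_{\epsilon,\delta})$. For necessity, use the laws constructed for Theorem 3.1(ii). They belong to $\mathscr I_{\epsilon,\delta}$, with $G$ equal to the law of $\widetilde X$.

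*Part (ii).* For $\mathscr V_{\epsilon,\delta}$, condition (7) is (5), so Theorem 2.1 applies.

*Part (iii).* Fix any $H_0$. Choose $F\subset\{2,\dots,p\}$ whose size attains the maximum defining $L_{p-1}$, and put $N=\sum_{j\in F}B_j$. By (8),
$$\Pr(B_1=0,\ N\ne1)=(1-\epsilon)(1-L_{p-1})<\frac\delta{1-\delta}.\tag{12}$$
We shall use the bound
$$d_{TV}\big(N_1(\mu,s^2),N_1(\mu+h,s^2)\big)\le\min(1,|h|/s).\tag{13}$$

*Location.* Let $t\ge a>0$. Take $\widetilde X_1\sim N_1(0,t^2)$, independent of $(B,X_0)$. Put $\widetilde X_j=t$ for $j\in F$, and $\widetilde X_j=0$ for the other $j\ge2$. Let $P_t$ be the law of (1), and define
$$g_t(x)=x+h_t(x)e_1,\qquad h_t(x)=a\Big(1-\frac1t\sum_{j\in F}x_j\Big).$$

Condition on $(B,X_2,\dots,X_p)$. Then $X_1$ is normal, and $g_t$ shifts it by the constant $h_t(X)$. If $B_1=0$, its conditional variance is at least the smallest eigenvalue of $\Sigma_0$. If $B_1=1$, the variance is $t^2$.

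As $t\to\infty$ with $a$ fixed, $h_t(X)\to a(1-N)$ a.s. The conditional distance in (13) thus tends to zero unless $B_1=0$ and $N\ne1$. By convexity of $d_{TV}$ and dominated convergence,
$$\limsup_{t\to\infty}d_{TV}(P_t,g_tP_t)\le\Pr(B_1=0,\ N\ne1).$$
By (12) and Lemma 6.3(c), $g_t$ is hidden in $\mathscr I_{\epsilon,\delta}$ for large $t$. Its linear part is bounded and $g_t(0)=ae_1$. Since $a$ is arbitrary, Lemma 6.3(a) applies.

*Scatter.* Take $g$ and $f$ from (11), with $a=0$. Put $\widetilde X_j=X_{0j}-f(X_0)$ for $j\in F$, and $\widetilde X_j=X_{0j}$ for the other $j\ge2$. Let $\widetilde X_1$ be independent of $(B,X_0)$. Denote the law of (1) by $P_t^-$ when $\widetilde X_1\sim N_1(0,t^2)$, and by $P_t^+$ when $\widetilde X_1\sim N_1(0,\lambda^2t^2)$. Both are admissible cellwise components for $\mathscr V_{\epsilon,\delta}$.

We compare $P_t^+$ and $gP_t^-$ given $B$.

- If $B_1=0$ and $N=1$, both constructions give the same point $X_0-f(X_0)e_j$ for some $j\in F$. This point is fixed by $g$, so the conditional laws agree.
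- If $B_1=1$, the last $p-1$ coordinates have the same law in both, and this law does not depend on $t$. Given these coordinates, the first has law $N_1(0,\lambda^2t^2)$ under $P_t^+$ and $N_1(\sum_{j\ge2}X_j,\lambda^2t^2)$ under $gP_t^-$. By (13), the conditional distance tends to zero.

It follows that
$$\limsup_{t\to\infty}d_{TV}(P_t^+,gP_t^-)\le\Pr(B_1=0,\ N\ne1).$$
By (12) and Lemma 6.3(c), $g$ is hidden for every $\lambda>0$. Its linear part has determinant $\lambda$, so Lemma 6.3(b) completes the proof. ∎
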